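\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb,bm,enumitem}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{rema}{Remark}
\floatname{algorithm}{Routine}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\x}{\bm x}
\newcommand{\g}{\bm g}
\newcommand{\al}{\bm\alpha}
\newcommand{\te}{\bm\theta}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}

\title{Benders Decomposition with a Nearly Optimal\\ Worst-Case Number of Oracle Calls}
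\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many subproblem solves Benders decomposition (BD) needs when computation between solves is free. The master has $\ell$ integer variables of range $U$ and $m$ continuous variables of range one. If the $\epsilon$-optimal solutions contain a cube of side $\delta$ in the continuous variables, our rule for choosing candidates finds such a solution with
\[
O\Big(2^\ell\big(\log(2U)+m\log(2/\delta)+\ell\log(2\min\{\ell,U\})\big)\Big)
\]
ordinary Benders cuts. For $m=0$ or $\delta\le1/24$, the first two terms match the lower bound for deterministic methods that access the subproblem only through the classical oracle, including disjunctive BD. The result holds for all convex value functions. In this range, it therefore determines the deterministic information complexity of mixed-integer convex optimization, up to an absolute constant, whenever the third term does not dominate. The earlier centerpoint bound is quadratic in $m$ and has an extra factor $\ell$ on $\log U$. The proof uses a barrier that is periodic in the cut coefficients of the integer variables. We do not claim that the rule can be computed efficiently.
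\end{abstract}

\section{Introduction}
Benders decomposition (BD) \cite{benders} learns a value function by repeatedly solving a subproblem, and its progress often slows sharply after the first iterations. Fang, Sin and Byeon \cite{fsb} conjecture that a major cause of this tail-off is that ordinary Benders cuts ignore integrality. Their disjunctive BD builds stronger cuts from further calls to the same subproblem oracle. These calls have a price: in their network interdiction experiments, the extra solves outweighed the smaller search trees on average.

This raises two questions. How many oracle calls does a mixed-integer master require? Are cuts that use integrality needed to attain that number? We answer both in the worst case, up to an additive term $O(2^\ell\ell\log(2\ell))$, where $\ell$ is the number of integer variables. Ordinary cuts at suitably chosen mixed-integer candidates suffice, however large the integrality gap is.

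\subsection{Problem statement}
Write $\x=(\x_I,\x_C)\in\R^\ell\times\R^m$, where $\ell\ge1$ and $m\ge0$. Put $n=\ell+m$ and $\cS=\Z^\ell\times\R^m$. We consider the Benders reformulation
\begin{equation}
\varphi^*=\min\{\varphi(\x):=\bm c^\top\x+f(\x)\ :\ \x\in\cX:=\cX_{LP}\cap\cS\}.
\tag{\texttt{BR}}\label{BR}
\end{equation}
Here $\cX_{LP}\subseteq[0,U]^\ell\times[0,1]^m$ is a known polytope and $U$ is a positive integer. Every bounded master has this form after translation and a scaling of the continuous variables. For a mixed-integer linear program (MILP), the value function is $f(\x)=\min_{\bm y}\{\bm d^\top\bm y:B\bm y\ge\bm b-A\x\}$. Our upper bounds need only that $f:\R^n\to\R\cup\{+\infty\}$ is convex. They do not depend on the dimension of $\bm y$ or on the number of scenarios.

A call to the \emph{classical oracle} at $\hat\x$ has two possible outcomes.
\begin{itemize}[leftmargin=*]
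\item If $f(\hat\x)<\infty$, it returns an optimality cut, that is, $\varphi(\hat\x)$ and a subgradient $\g$ of $\varphi$ at $\hat\x$.
\item Otherwise it returns a feasibility cut, that is, a vector $\g$ with $\g^\top(\x-\hat\x)<0$ whenever $f(\x)<\infty$.
\end{itemize}
The oracle may choose among valid answers arbitrarily. We count its calls and do not charge for other computation.

A \emph{fiber} of a set consists of its points with a given value of $\x_I\in\Z^\ell$. For $\delta\in(0,1]$, a \emph{$\delta$-cube} is a set $\{\x_I\}\times(\bm w+[0,\delta]^m)$ with $\x_I\in\Z^\ell$. When $m=0$, it is a single integer point. A point $\x\in\cX$ is \emph{$\epsilon$-optimal} if $\varphi(\x)\le\varphi^*+\epsilon<\infty$.

\begin{assu}\label{assum}
Some $\delta$-cube consists of $\epsilon$-optimal points.
\end{assu}

\begin{rema}\label{rema:standard}
The usual interior and Lipschitz conditions imply Assumption~\ref{assum}. Suppose that the fiber of $\cX$ through an optimal solution contains a $\rho$-cube on which $\varphi\le\varphi^*+V$, and let $0<\epsilon\le V$. Shrinking this cube toward the optimal solution by the factor $\epsilon/V$ gives $\delta=\rho\epsilon/V$. No regularity is needed in the integer directions. When $m=0$, every feasible instance satisfies the assumption with $\epsilon=0$.
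\end{rema}

\subsection{Motivating example}
Maximize $x$ over $\{0,\dots,U\}$, where the subproblem contains the constraints $x\le j$ for $j=0,\dots,U-1$. Suppose the oracle returns the weakest violated constraint. If each candidate is the master optimum, BD visits all $U+1$ points. There is no integrality gap here, and bisection needs only $O(\log(2U))$ calls to the same oracle.

Bisection is harder to imitate with several integer variables. The center of the remaining region is usually fractional, so a good objective value there yields no incumbent. One could run a continuous method in every fiber, but there are $(U+1)^\ell$ fibers. We instead group the fibers into $2^\ell$ classes by the parity of $\x_I$. Two points of one class have their midpoint in $\cS$. We show that this is enough for a single cut to make progress on a whole class.

\subsection{Related literature}
With continuous variables only, the optimal number of calls is of order $m\log(1/\delta)$ for small $\delta$ \cite{ny}. The best general mixed-integer upper bound known to us comes from the centerpoint method of Oertel \cite{oertel} and Basu and Oertel \cite{bo}; see also \cite{basu}. Each call removes a fraction at least $1/(2^\ell(m+1))$ of the total volume of the remaining fibers. In our notation, this gives
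\begin{equation}
O\big(2^\ell(m+1)(\ell\log(2U)+m\log(2/\delta))\big)\label{eq:old}
\end{equation}
calls. The known lower bounds have order $2^\ell m\log(1/\delta)$ and, for pure integer problems, $2^\ell\log U$ \cite{bo,basu,bjkm}. The gap is left open in \cite{basu,bjkm}. Oertel's conjecture on mixed-integer centerpoints \cite{oertel} would remove the factor $m+1$ from \eqref{eq:old}. It is known for sets that are sufficiently wide in the integer directions \cite{bo,cs}. Kerger \cite{kerger} recently treated a different oracle, which returns function values only.

In practice, BD is often stabilized with interior points or analytic centers \cite{bn,ne}. A separate line of work bounds the number of disjunctive cuts when the relaxation is fully known \cite{bcdj,bhna}.

Our analysis builds on several classical ideas. The barrier modifies the universal barrier of Nesterov and Nemirovskii \cite{nn}; see G\"uler \cite{guler} for its exponential integral form. Measuring progress by the minimum of a barrier follows Vaidya \cite{vaidya}. The parity argument is familiar from the Doignon--Bell--Scarf theorem \cite{doignon,bell,scarf}. Section~\ref{sec:wide} uses Gaussian sums over lattices in the manner of Banaszczyk \cite{bana}.

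\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item \emph{A midpoint inequality with an absolute constant.} We define a barrier that stays finite on sets that are flat in the integer directions. Theorem~\ref{theo:mid} relates its values before and after a cut, with a gain independent of the dimension.

\item \emph{A linear dependence on the number of continuous variables.} Under Assumption~\ref{assum}, Theorem~\ref{theo:basic} removes the factor $m+1$ from \eqref{eq:old} without using Oertel's conjecture. With up to $2^\ell$ parallel calls per round, $O(\ell\log(2U)+m\log(2/\delta))$ rounds suffice.

\item \emph{A nearly matching bound for wide integer ranges.} Theorem~\ref{theo:wide} also replaces $\ell\log(2U)$ by $\log(2U)+\ell\log(2\ell)$. This goes beyond what Oertel's conjecture gives through the volume argument, and it improves \eqref{eq:old} for pure integer problems with large $U$. Corollary~\ref{coro:tight} states when the resulting bound is optimal for deterministic methods.
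\end{itemize}

\subsection{Notation and preliminaries}
Logarithms are natural, and all constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. For a nonempty bounded set $\cP$, we write $\cl\cP$ for its closure, $\sigma_\cP(\al)=\sup_{\x\in\cP}\al^\top\x$ for its support function, and $\cP^\circ=\{\al:\sigma_\cP(\al)\le1\}$ for its polar. The projection onto the $\x_I$-space is $\operatorname{Proj}_I$, and $\inf\emptyset=+\infty$.

The \emph{parity class} of $\x\in\cS$ is $\x_I\bmod 2$. Let $\chi\le2^\ell$ be the number of classes that meet $\cX$. Our upper bounds hold with $\chi$ in place of $2^\ell$. For example, a budget constraint $\sum_{i\le\ell}x_i\le b$ gives $\chi\le\sum_{j\le b}\binom{\ell}{j}$. Throughout, $\gamma=1/150$.

\subsection{Organization of the paper}
Section~\ref{sec:barrier} develops the barrier, and Section~\ref{sec:method} uses it to choose candidates. Section~\ref{sec:wide} sharpens the analysis for wide integer ranges. Section~\ref{sec:discussion} gives the lower bound and compares the result with disjunctive BD. Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendix~\ref{app}.

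\section{A periodic barrier from the support function}\label{sec:barrier}
Let $\cP\subseteq[0,U]^\ell\times[0,1]^m$ be nonempty and convex. For $\x\in\cl\cP$, the number $\sigma_\cP(\al)-\al^\top\x\ge0$ is the slack of $\x$ in the tightest valid inequality with normal $\al$. We measure how many normals have small slack, and identify two normals if they differ by an element of
\[
\Gamma:=2\Z^\ell\times\{\bm0\}.
\]
The quotient $\T:=\R^n/\Gamma$ is identified with $[0,2)^\ell\times\R^m$. Its Lebesgue measure is invariant under translations. Define
\begin{equation}
\begin{gathered}
e_{\cP,\x}(\al):=\exp\big(\al^\top\x-\sigma_\cP(\al)\big),\qquad
E_{\cP,\x}(\te):=\sup_{\al\in\te+\Gamma}e_{\cP,\x}(\al),\\
F_\cP(\x):=\log\Big(2^{-n}\int_\T E_{\cP,\x}(\te)\,d\te\Big)\in\R\cup\{+\infty\}.
\end{gathered}\label{eq:barrier}
\end{equation}
The function $E_{\cP,\x}$ takes values in $(0,1]$. It is measurable, being a countable supremum of continuous functions. A small value of $F_\cP(\x)$ means that $\x$ lies deep in $\cP$.

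\begin{prop}\label{prop:basic}
Let $\x\in\cP$.
\begin{enumerate}[label=(\roman*)]
\item If $\cP'$ is convex and $\x\in\cP'\subseteq\cP$, then $F_{\cP'}(\x)\ge F_\cP(\x)$.
\item $F_\cP(\x)\ge-\ell\log(2U)$.
\item If $\x$ is the center of a $\delta$-cube contained in $\cP$, then $F_\cP(\x)\le m\log(2/\delta)$.
\item If $\bm p\in\cl\cP$ and $0<\eta<1/2$, then $F_\cP((1-\eta)\x+\eta\bm p)\le F_\cP(\x)+2\eta n\log2$.
\end{enumerate}
\end{prop}

The next inequality is the main tool of the paper.

\begin{theo}[Midpoint inequality]\label{theo:mid}
Let $\bm a\in\cP\cap\cS$, $\g\in\R^n$ and $\cP'=\{\x\in\cP:\g^\top(\x-\bm a)<0\}$. For every $\bm b\in\cP'\cap\cS$,
\begin{equation}
F_\cP(\bm a)+F_{\cP'}(\bm b)\ \ge\ 2F_\cP\Big(\frac{\bm a+\bm b}{2}\Big)+\gamma.\label{eq:mid}
\end{equation}
\end{theo}

The gain $\gamma$ has two possible sources. If the barrier sees $\bm a$ and $\bm b$ as far apart, their midpoint is noticeably deeper. If it sees them as close, the cut through $\bm a$ makes $\bm b$ noticeably shallower.

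\begin{rema}[Role of the periodicity]
Integrating $e_{\cP,\x}$ over all of $\R^n$ gives $n!\vol((\cP-\x)^\circ)$, whose logarithm is the universal barrier up to an additive constant. That barrier is infinite on the boundary of $\cP$, and a whole fiber of optimal solutions may lie there. Passing to $\T$ yields Proposition~\ref{prop:basic}(iii). The gain in \eqref{eq:mid} survives because $\al^\top(\bm a-\bm b)$ is still well defined modulo $2$ when $\bm a,\bm b\in\cS$.
\end{rema}

\section{Proposed approach: cuts at mixed-integer barrier centers}\label{sec:method}
\subsection{Choosing the candidates}
Routine~\ref{routine} maintains a convex set $\cP_k$ containing every solution that is strictly better than the incumbent. It calls the oracle at a nearly deepest mixed-integer point of this set. The parameter $\delta$ affects only the stopping time.

\begin{algorithm}[ht]
\caption{\textsc{centeredBenders}}\label{routine}
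\begin{algorithmic}[1]
\Require $\delta\in(0,1]$
\State $\cP_0\gets\cX_{LP}$
\For{$k=0,1,2,\dots$}
\State $\lambda_k\gets\inf\{F_{\cP_k}(\x):\x\in\cP_k\cap\cS\}$
\If{$\lambda_k>m\log(2/\delta)$}
\State \Return the best feasible candidate found, if any
\EndIf
\State Choose $\x^k\in\cP_k\cap\cS$ with $F_{\cP_k}(\x^k)\le\lambda_k+\gamma/4$\label{line:choose}
\State Call the classical oracle at $\x^k$, and let $\g^k$ be the returned vector
\State $\cP_{k+1}\gets\{\x\in\cP_k:(\g^k)^\top(\x-\x^k)<0\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Suppose that two candidates $\x^i$ and $\x^j$, with $i<j$, have the same parity. Their midpoint was available at iteration $i$, so its barrier value was at least $\lambda_i$. Inequality \eqref{eq:mid} then forces $\lambda_j$ to exceed $\lambda_i$ by a constant. This limits the number of calls in each class.

\begin{theo}\label{theo:basic}
For any oracle answers, Routine~\ref{routine} stops after at most
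\[
\chi\big(1+300(\ell\log(2U)+m\log(2/\delta))\big)
\]
calls, and the final set $\cP_k$ contains no $\delta$-cube. Under Assumption~\ref{assum}, the routine returns an $\epsilon$-optimal solution of \eqref{BR}.
\end{theo}

Tail-off is usually observed in the gap between the incumbent and the bound from the mixed-integer master. Under relatively complete recourse, this gap closes at the same rate.

\begin{coro}\label{coro:gap}
Suppose that $\cX\ne\emptyset$, that $f$ is finite on $\cX$, and that every nonempty fiber of $\cX$ contains a $\rho$-cube. Suppose also that every returned subgradient satisfies $\|\g_C\|_1\le V$. For $0<\epsilon\le V$, run Routine~\ref{routine} with $\delta=\rho\epsilon/V$. On termination,
\[
\min_k\varphi(\x^k)-\min_{\x\in\cX}\max_k\big\{\varphi(\x^k)+(\g^k)^\top(\x-\x^k)\big\}\le\epsilon.
\]
\end{coro}

In this setting, halving the guaranteed gap adds $O(\chi m)$ calls to the bound, whatever the range $U$ and the integrality gap.

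\begin{rema}[Other Benders oracles]
A \textsc{typicalOracle} in the sense of \cite{fsb} need not return function values. It either confirms $\hat t\ge f(\hat\x)$ or strictly separates $(\hat\x,\hat t)$ from the epigraph of $f$. Any such oracle can be used unchanged. Let Assumption~\ref{assum} hold with $\epsilon>0$, and suppose that $[\varphi^*,\varphi^*+2\epsilon]$ lies in a known interval $[\underline\varphi,\underline\varphi+W]$. Minimize a new variable $s\in[0,1]$ subject to $\varphi(\x)\le\underline\varphi+Ws$. One call to the \textsc{typicalOracle} implements the classical oracle for this problem. Our upper bounds then give a $2\epsilon$-optimal solution, with $m+1$ in place of $m$ and $\min\{\delta,\epsilon/W\}$ in place of $\delta$.
\end{rema}

\subsection{Parallel oracle calls}
The parity classes can be processed simultaneously. In Line~\ref{line:choose}, choose one point from \emph{each} class that contains a point satisfying the stated condition. Call the oracle at all these points in one round, and add all the resulting cuts.

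\begin{prop}\label{prop:parallel}
The parallel routine makes at most $\chi$ calls per round and stops after at most $1+600(\ell\log(2U)+m\log(2/\delta))$ rounds. Under Assumption~\ref{assum}, its output is $\epsilon$-optimal.
\end{prop}

\section{Further improvement for wide integer ranges}\label{sec:wide}
Theorem~\ref{theo:basic} charges each call to one parity class. This is wasteful when $\cP_k$ is long in several integer directions, because a small displacement of the candidate then reaches many classes. Put $K=2000n$. For $\x\in\cP\cap\cS$, define the set of nearby classes
\[
\cN(\cP,\x):=\big\{(\x_I+\bm v)\bmod2\ :\ \bm v\in\Z^\ell,\ \x_I+K\bm v\in\operatorname{Proj}_I(\cl\cP)\big\}.
\]
A very negative barrier value forces this set to be large.

\begin{prop}\label{prop:wide}
For every $\x\in\cP\cap\cS$ there is an integer $r\ge0$ such that
\[
|\cN(\cP,\x)|\ge2^r\qquad\text{and}\qquad F_\cP(\x)\ge-r\log(2U)-4\ell\log(36n).
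\]
\end{prop}

Candidates with nearly equal values $\lambda_k$ turn out to have disjoint sets of nearby classes. The costs of the $\ell$ integer directions therefore form a geometric series. The routine itself needs no change.

\begin{theo}\label{theo:wide}
For any oracle answers, Routine~\ref{routine} stops after at most
\[
\chi\big(602+600(\log(2U)+m\log(2/\delta)+4\ell\log(36n))\big)
\]
calls. Together with Theorem~\ref{theo:basic}, this bounds the number of calls by
\begin{equation}
O\Big(\chi\big(\log(2U)+m\log(2/\delta)+\ell\log(2\min\{\ell,U\})\big)\Big).\label{eq:main}
\end{equation}
\end{theo}

\section{Discussion}\label{sec:discussion}
The following lower bound is known in substance \cite{bo,basu,bjkm}. We include a proof in our parameters. It combines the resisting oracle of \cite{ny} with the fiberwise construction of \cite{bjkm}.

\begin{prop}\label{prop:lower}
Fix $\ell,m,U,\delta$ and $\epsilon\ge0$, and let $\cX_{LP}=[0,U]^\ell\times[0,1]^m$. Consider a deterministic method that accesses $f$ only through the classical oracle, at arbitrary points of $\R^n$. Suppose it finds an $\epsilon$-optimal solution of every MILP satisfying Assumption~\ref{assum}. In the worst case, its number of calls is at least
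\[
\max\Big\{2^\ell-1,\ \ 2^{\ell-1}\lfloor\log_4U\rfloor,\ \ 2^\ell m\big\lfloor\log_4\tfrac1{6\delta}\big\rfloor\Big\}.
\]
\end{prop}

Comparing this bound with \eqref{eq:main} gives the following result.

\begin{coro}\label{coro:tight}
Let $m=0$ or $\delta\le1/24$, and put $\Lambda=\log(2U)+m\log(2/\delta)$. If $\Lambda\ge\ell\log(2\min\{\ell,U\})$, the optimal worst-case number of classical oracle calls for deterministic methods under Assumption~\ref{assum} is $\Theta(2^\ell\Lambda)$. This holds both for MILPs and for arbitrary convex $f$.
\end{coro}

For every $\ell$, $U$ and $m\ge1$, the corollary applies once $\delta$ is small enough. For pure integer problems it gives $\Theta(2^\ell\log U)$ once $U\ge(2\ell)^\ell$.

Proposition~\ref{prop:lower} allows fractional candidates and any processing of the returned cuts. It thus covers deterministic disjunctive BD built on the classical oracle, with any disjunctions, normalization, strengthening and branching. In the range of Corollary~\ref{coro:tight}, none of these devices improves on Routine~\ref{routine} by more than a constant factor in worst-case calls. In this precise sense, the weakness of ordinary cuts identified in \cite{fsb} does not force tail-off.

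This conclusion concerns subproblem calls only. It is compatible with the large reductions in tree size reported in \cite{fsb}, and with savings in calls on particular instances. Like the centerpoint method, Routine~\ref{routine} does expensive work between calls: it minimizes the integral \eqref{eq:barrier} over a mixed-integer set. We have not optimized the constants and report no experiments. Finally, the analysis does not bound the volume removed by a single cut, so it does not prove Oertel's conjecture.

\section{Conclusions}\label{sec:conclusion}
Under Assumption~\ref{assum}, ordinary Benders cuts at mixed-integer barrier centers solve \eqref{BR} to accuracy $\epsilon$ within the number of calls in \eqref{eq:main}. For $m=0$ or $\delta\le1/24$, this matches the deterministic lower bound up to a constant factor and an additive term $O(2^\ell\ell\log(2\ell))$. We do not know whether the additive term is necessary. We also do not know whether separating a point from the convex hull of the reformulation, the task that motivates \cite{fsb}, can be done with as few calls when the integer ranges are large. A cheaper barrier satisfying \eqref{eq:mid} would be a first step toward a practical version of the rule.

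\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:basic}}
(i) This follows from $\sigma_{\cP'}\le\sigma_\cP$.

(ii) The slack $\sigma_\cP(\al)-\al^\top\x$ is at most $U\|\al_I\|_1+\|\al_C\|_1$. Integrating over the fundamental domain $[-1,1)^\ell\times\R^m$ gives
\[
\exp F_\cP(\x)\ge\Big(\frac{1-e^{-U}}{U}\Big)^\ell\ge(2U)^{-\ell}.
\]

(iii) The slack is at least $\frac\delta2\|\al_C\|_1$, and this bound is invariant under $\Gamma$. Hence $\exp F_\cP(\x)\le2^{-n}2^\ell(4/\delta)^m=(2/\delta)^m$.

(iv) Write $e=e_{\cP,\x}$ and $E=E_{\cP,\x}$. The slack is positively homogeneous, so $e(\al)^{1/2}=e(\al/2)$. Therefore
\[
E(\te)^{1/2}=\sup_{\bm k\in\Z^\ell}e\big(\te/2+(\bm k,\bm0)\big)\le\sum_{\bm k\in\{0,1\}^\ell}E\big(\te/2+(\bm k,\bm0)\big).
\]
Integration over $[0,2)^\ell\times\R^m$ gives $\int_\T E^{1/2}\le2^n\int_\T E$. The slack at $\x'=(1-\eta)\x+\eta\bm p$ is at least $1-\eta$ times the slack at $\x$, so $E_{\cP,\x'}\le E^{1-\eta}$. By H\"older's inequality,
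\[
\int_\T E^{1-\eta}\le\Big(\int_\T E\Big)^{1-2\eta}\Big(\int_\T E^{1/2}\Big)^{2\eta}\le2^{2\eta n}\int_\T E.
\]
Taking logarithms proves the claim.\qed

\subsection{Proof of Theorem~\ref{theo:mid}}
We may assume that the left side of \eqref{eq:mid} is finite. Put $\bm z=(\bm a+\bm b)/2$ and $\bm u=\bm a-\bm b$. Since $\bm b\in\cP'$, we have $\g^\top\bm u>0$. Scale $\g$ so that $\g^\top\bm u=1$. From $\sigma_{\cP'}\le\sigma_\cP$ and $\sigma_{\cP'}(\al+\g)\le\sigma_\cP(\al)+\g^\top\bm a$ we obtain, for all $\al$,
\begin{equation}
\begin{aligned}
e_{\cP,\bm a}(\al)&=e_{\cP,\bm z}(\al)\exp(\al^\top\bm u/2),\\
e_{\cP',\bm b}(\al)&\ge e_{\cP,\bm z}(\al)\exp(-\al^\top\bm u/2),\\
e_{\cP',\bm b}(\al+\g)&\ge e_{\cP,\bm z}(\al)\exp(-\al^\top\bm u/2-1).
\end{aligned}\label{eq:three}
\end{equation}

Fix $\eta\in(0,1)$ and an enumeration of $\Gamma$. For $\te\in[0,2)^\ell\times\R^m$, let $\al(\te)$ be the first element of $\te+\Gamma$ at which $e_{\cP,\bm z}$ is at least $(1-\eta)E_{\cP,\bm z}(\te)$. This defines a measurable map on $\T$. For a number $\mu>0$, put
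\[
h(\te)=e_{\cP,\bm z}(\al(\te)),\qquad t(\te)=\tfrac12\al(\te)^\top\bm u+\log\mu,\qquad G=\mu E_{\cP,\bm a}+\mu^{-1}E_{\cP',\bm b}.
\]
With addition taken in $\T$, \eqref{eq:three} gives
\begin{equation}
G(\te)\ge2h(\te)\cosh t(\te),\qquad G(\te+\g)\ge h(\te)\exp(-t(\te)-1).\label{eq:two}
\end{equation}

Let $\Omega=\{\te\in\T:|t(\te)|<1/4\}$. The vector $\al(\te+\g)-\al(\te)-\g$ belongs to $\Gamma$. Its inner product with $\bm u$ is an even integer, because $\bm u_I$ is integral. Hence $t(\te+\g)-t(\te)\in\frac12+\Z$, and so $\Omega+\g$ is disjoint from $\Omega$.

Put $J_0=\int_\Omega h$ and $J_1=\int_{\T\setminus\Omega}h$. The first inequality in \eqref{eq:two} gives
\[
\int_\Omega G\ge2J_0,\qquad\int_{\T\setminus\Omega}G\ge2\cosh(1/4)J_1\ge2.06\,J_1.
\]
The second inequality and translation invariance give
\[
\int_{\T\setminus\Omega}G\ge\int_{\Omega+\g}G\ge\exp(-5/4)J_0\ge0.28\,J_0.
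\]
Average the two bounds on $\int_{\T\setminus\Omega}G$ with weights $39/40$ and $1/40$. Adding the integral over $\Omega$ yields
\[
\mu\int_\T E_{\cP,\bm a}+\mu^{-1}\int_\T E_{\cP',\bm b}\ \ge\ 2.007(J_0+J_1)\ \ge\ 2.007(1-\eta)\int_\T E_{\cP,\bm z}.
\]
Minimize the left side over $\mu$ and let $\eta\to0$. We obtain
\[
\int_\T E_{\cP,\bm a}\cdot\int_\T E_{\cP',\bm b}\ge1.0035^2\Big(\int_\T E_{\cP,\bm z}\Big)^2.
\]
Since $2\log1.0035>1/150$, this proves \eqref{eq:mid}.\qed

\subsection{Proof of Theorem~\ref{theo:basic}}
By Proposition~\ref{prop:basic}(ii) and the stopping rule, every iteration that calls the oracle satisfies
\begin{equation}
-\ell\log(2U)\le\lambda_k\le m\log(2/\delta).\label{eq:range}
\end{equation}
Let $i<j$ be two such iterations. Since $\x^j\in\cP_j\subseteq\cP_{i+1}$, Theorem~\ref{theo:mid} and Proposition~\ref{prop:basic}(i) give
\begin{equation}
2F_{\cP_i}\Big(\frac{\x^i+\x^j}2\Big)\le F_{\cP_i}(\x^i)+F_{\cP_j}(\x^j)-\gamma\le\lambda_i+\lambda_j-\frac\gamma2.\label{eq:pair}
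\end{equation}
If $\x^i$ and $\x^j$ have the same parity, their midpoint lies in $\cP_i\cap\cS$. The left side is then at least $2\lambda_i$, so $\lambda_j\ge\lambda_i+1/300$. By \eqref{eq:range}, each class receives at most $1+300(\ell\log(2U)+m\log(2/\delta))$ calls. All candidates belong to $\cX$, so at most $\chi$ classes occur.

By Proposition~\ref{prop:basic}(iii), the routine cannot stop while $\cP_k$ contains a $\delta$-cube. Now let Assumption~\ref{assum} hold, and suppose that no candidate is $\epsilon$-optimal. Let $\x$ be any point of the cube in the assumption. It satisfies every feasibility cut. At a feasible candidate $\x^k$, we have $(\g^k)^\top(\x-\x^k)\le\varphi(\x)-\varphi(\x^k)<0$. Thus the whole cube lies in the final set, a contradiction.\qed

\subsection{Proof of Corollary~\ref{coro:gap}}
The routine makes at least one call, since $\cX$ contains a $\delta$-cube. Let $\hat\varphi$ be the maximum of the collected cuts, and let $\bar\x$ minimize it over the compact set $\cX$. The function $\hat\varphi$ varies by at most $V$ on each fiber. As in Remark~\ref{rema:standard}, there is a $\delta$-cube in $\cX$ on which $\hat\varphi\le\hat\varphi(\bar\x)+\epsilon$.

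If the gap exceeded $\epsilon$, every point $\x$ of this cube would satisfy $\hat\varphi(\x)<\varphi(\x^k)$ for all $k$. Hence $(\g^k)^\top(\x-\x^k)<0$ for all $k$. The cube would lie in the final set, contrary to Theorem~\ref{theo:basic}.\qed

\subsection{Proof of Proposition~\ref{prop:parallel}}
Let $\bm b\in\cP_{k+1}\cap\cS$. If no point of its class was chosen in round $k$, then $F_{\cP_{k+1}}(\bm b)\ge F_{\cP_k}(\bm b)>\lambda_k+\gamma/4$. Otherwise let $\bm a$ be the chosen point. The midpoint of $\bm a$ and $\bm b$ lies in $\cP_k\cap\cS$. Theorem~\ref{theo:mid} and Proposition~\ref{prop:basic}(i) give
\[
F_{\cP_{k+1}}(\bm b)\ge2\lambda_k+\gamma-F_{\cP_k}(\bm a)\ge\lambda_k+3\gamma/4.
\]
Thus $\lambda_{k+1}\ge\lambda_k+1/600$, and \eqref{eq:range} bounds the number of rounds. The last paragraph of the proof of Theorem~\ref{theo:basic} shows that the output is $\epsilon$-optimal.\qed

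\subsection{Proof of Proposition~\ref{prop:wide}}
We use two standard facts. By John's theorem \cite{john}, every convex body in $\R^\ell$ contains a set $\al^0+\cE$ and is contained in $\al^0+\ell\cE$, where $\cE$ is an ellipsoid centered at the origin. By Poisson summation, every invertible $\ell\times\ell$ matrix $M$ satisfies
\begin{equation}
\sum_{\bm k\in\Z^\ell}\exp(-\pi\|M^{-1}\bm k\|_2^2)=|\det M|\sum_{\bm v\in\Z^\ell}\exp(-\pi\|M^\top\bm v\|_2^2).\label{eq:poisson}
\end{equation}
Put $\cQ=\operatorname{Proj}_I(\cl\cP)-\x_I$ and $K'=2\ell K$. The set $\cQ$ is compact and convex and contains the origin. Let $\mathcal W$ be the linear span of $\Z^\ell\cap(\cQ/K')$, and let $r=\dim\mathcal W$.

\paragraph{Number of classes.}
Choose a basis $\bm v^1,\dots,\bm v^r$ of $\mathcal W$ from $\Z^\ell\cap(\cQ/K')$. The lattice $\mathcal W\cap\Z^\ell$ has a basis that extends to a basis of $\Z^\ell$, so it meets $2^r$ classes modulo $2$. After subtracting even multiples of the $\bm v^i$, each of these classes has a representative $\sum_i\xi_i\bm v^i$ with $0\le\xi_i<2$. Since $\sum_i\xi_i\le2\ell$, this representative lies in $2\ell\cQ/K'=\cQ/K$. Hence $|\cN(\cP,\x)|\ge2^r$.

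\paragraph{An ellipsoid of normals with small slack.}
Let $\nu=|\Z^\ell\cap(\cQ/K')|$. The space $\mathcal W$ projects injectively onto some $r$ coordinates, and each coordinate takes at most $U+1$ integer values on $\cQ/K'$. Hence $\nu\le(2U)^r$.

Add a small closed ball to $\cQ/K'$, obtaining a convex body $\cD$ that has the origin in its interior and the same $\nu$ integer points. Apply John's theorem to $\cD^\circ$. Since $\bm0\in\cD^\circ$, we have $\al^0\in\ell\cE$, and therefore $\cD^\circ\subseteq2\ell\cE$. It follows that
\begin{equation}
\cE^\circ/(2\ell)\subseteq\cD,\qquad(\al^0+\cE)/K'\subseteq\cQ^\circ.\label{eq:john}
\end{equation}

Write $\cE$ as the image of the Euclidean unit ball under a matrix $M$, and put $s=2\ell^{3/2}$. If $\bm v,\bm v'\in\Z^\ell$ have images under $sM^\top$ in one unit cube, then $\|M^\top(\bm v-\bm v')\|_2\le1/(2\ell)$. By \eqref{eq:john}, $\bm v-\bm v'\in\cD$. Each cube $\bm j+[0,1)^\ell$ with $\bm j\in\Z^\ell$ thus contains at most $\nu$ such images. Summing over these cubes gives
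\[
\sum_{\bm v\in\Z^\ell}\exp(-\pi\|sM^\top\bm v\|_2^2)\le\nu\Big(2\sum_{j\ge0}\exp(-\pi j^2)\Big)^\ell\le3^\ell\nu.
\]
Apply \eqref{eq:poisson} to $sM$. Every integer point of $\cE$ contributes at least $e^{-\pi}$ to its left side. So
\[
|\Z^\ell\cap\cE|\le e^\pi(3s)^\ell|\det M|\,\nu\le e^\pi(3\ell^2)^\ell\,\nu\vol(\cE),
\]
where the last step uses $\vol(\cE)\ge(2/\sqrt\ell)^\ell|\det M|$.

\paragraph{Bound on the barrier.}
Let $\mathcal A$ be the image of $(\al^0+\cE)/K'$ in $\R^\ell/2\Z^\ell$. Two preimages of one point differ by an element of $2\Z^\ell\cap2\cE$. Each point of $\mathcal A$ therefore has at most $|\Z^\ell\cap\cE|$ preimages, and
\[
\vol(\mathcal A)\ge e^{-\pi}(3\ell^2K')^{-\ell}/\nu.
\]
The slack of $\x$ is at most $\sigma_\cQ(\al_I)+\|\al_C\|_1$. By \eqref{eq:john}, $E_{\cP,\x}(\te)\ge\exp(-1-\|\te_C\|_1)$ whenever $\te_I\in\mathcal A$. Consequently,
\[
\exp F_\cP(\x)\ge e^{-1}2^{-\ell}\vol(\mathcal A)\ge e^{-1-\pi}(24000\,\ell^3n)^{-\ell}/\nu\ge(36n)^{-4\ell}(2U)^{-r}.
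\]
The last inequality uses $1\le\ell\le n$, $e^{1+\pi}<63$ and $63\cdot24000<36^4$.\qed

\subsection{Proof of Theorem~\ref{theo:wide}}
Each $\cP_k$ is the intersection of $\cX_{LP}$ with finitely many open halfspaces. Hence
\begin{equation}
(1-1/K)\x+\bm p/K\in\cP_k\qquad\text{for all }\x\in\cP_k,\ \bm p\in\cl\cP_k.\label{eq:inside}
\end{equation}
In particular, every class in $\cN_k:=\cN(\cP_k,\x^k)$ meets $\cX$.

Suppose that $i<j$ and $\cN_i\cap\cN_j\ne\emptyset$. Then there are $\bm p,\bm p'\in\cl\cP_i$ and $\bm v,\bm v'\in\Z^\ell$ with
\[
\bm p_I=\x^i_I+K\bm v,\qquad\bm p'_I=\x^j_I+K\bm v',\qquad\x^i_I+\bm v\equiv\x^j_I+\bm v'\pmod2.
\]
Consider
\[
\bm z=\Big(1-\frac1K\Big)\frac{\x^i+\x^j}2+\frac1K\cdot\frac{\bm p+\bm p'}2.
\]
This point lies in $\cP_i$ by \eqref{eq:inside}, and $\bm z_I=(\x^i_I+\bm v+\x^j_I+\bm v')/2$ is integral. Inequality \eqref{eq:pair} does not require equal parity. Combining it with Proposition~\ref{prop:basic}(iv) gives
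\[
2\lambda_i\le2F_{\cP_i}(\bm z)\le\lambda_i+\lambda_j-\frac\gamma2+\frac{4n\log2}K\le\lambda_i+\lambda_j-\frac\gamma4.
\]
Thus calls whose values $\lambda_k$ lie in one half-open interval of length $1/600$ have pairwise disjoint sets $\cN_k$.

Put $H=4\ell\log(36n)+1$ and $L=\log(2U)$. Every $\cN_k$ is nonempty, so the number of calls with $\lambda_k\ge-H$ is at most
\[
\chi\big(1+600(H+m\log(2/\delta))\big).
\]
Now let $q\ge1$ be an integer, and consider the calls with $-H-qL\le\lambda_k<-H-(q-1)L$. They satisfy $F_{\cP_k}(\x^k)<-4\ell\log(36n)-(q-1)L$. Proposition~\ref{prop:wide} then gives $|\cN_k|\ge2^q$. There are consequently at most $\chi2^{-q}(1+600L)$ such calls. Summing over $q$ proves the explicit bound.

Finally, $\ell\log(36n)\le\ell\log(36\ell)+m$ and $m\le2m\log(2/\delta)$. The smaller of this bound and that of Theorem~\ref{theo:basic} is therefore of the order \eqref{eq:main}.\qed

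\subsection{Proof of Proposition~\ref{prop:lower}}
\paragraph{One fiber.}
Fix positive integers $p$ and $R$. Put $s_r=4^{-(r+1)}$ and $\bm u^0=(\frac12,\dots,\frac12)\in\R^p$. Sign vectors $\bm\xi^0,\dots,\bm\xi^{R-1}\in\{-1,1\}^p$ determine
\[
\bm u^{r+1}=\bm u^r-s_r\bm\xi^r,\qquad\psi_r(\bm w)=3^{-r}\big(\|\bm w-\bm u^{r+1}\|_\infty-s_r/2\big),\qquad\psi=\max_{0\le r<R}\psi_r.
\]
All centers lie in $[1/6,5/6]^p$, and all centers after $\bm u^{r+1}$ are within distance $s_r/3$ of it. Let $\tau=12^{-R}/4$. On the cube of side $4^{-R}/6$ centered at $\bm u^R$, we have $\psi_r\le-3^{-r}s_r/12\le-\tau$ for all $r<R$. Call $\max\{\psi,-\tau\}$ the \emph{good} function and $\max\{\psi,0\}$ the \emph{bad} function. Both have absolute value at most one on $[0,1]^p$.

An adversary can answer $pR$ queries consistently with both functions. It fixes one sign per query, completing $\bm\xi^r$ before starting $\bm\xi^{r+1}$. At a query $\bm w$, it picks an unassigned coordinate $i$ that maximizes $|w_i-u^r_i|$, and chooses $\xi^r_i$ with $\xi^r_i(w_i-u^r_i)\ge0$. Then $|w_i-u^{r+1}_i|=|w_i-u^r_i|+s_r$, which no unassigned coordinate can exceed.

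The distance $\Delta=\|\bm w-\bm u^{r+1}\|_\infty\ge s_r$ is thus already determined, and it is attained at an assigned coordinate. Moreover, for $r'>r$ and any future signs,
\[
\psi_{r'}(\bm w)\le3^{-r-1}\cdot\tfrac43\Delta<3^{-r}\cdot\tfrac12\Delta\le\psi_r(\bm w).
\]
So $\psi(\bm w)$ is positive, and the adversary knows its value and an active affine piece. If more than $pR$ queries arrive, it commits to the bad function.

\paragraph{Many fibers.}
Let $q\ge0$. For each $\bm z\in\{0,1\}^q$, run a separate adversary with function $f_{\bm z}$. On $[0,1]^q\times[0,1]^p$ define
\[
f(\bm y,\bm w)=\max\Big\{-2,\ \max_{\bm z\in\{0,1\}^q}\big(f_{\bm z}(\bm w)-8\|\bm y-\bm z\|_1\big)\Big\}.
\]
Put $f=+\infty$ elsewhere, and take $\bm c=\bm0$. Each $\|\bm y-\bm z\|_1$ is affine on the unit cube. Hence $f$ is convex and polyhedral, so it is the value function of a linear subproblem. Also $f(\bm z,\bm w)=f_{\bm z}(\bm w)$.

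A call outside the domain is answered by a violated bound. Inside the domain, at most one $\bm z$ has $\|\bm y-\bm z\|_1<1/2$, and the terms of all other $\bm z$ are at most $-3$. Each call can therefore be answered with at most one query to one adversary.

Suppose the method stops after fewer than $2^qpR$ calls. Treat its output as one more call. Some adversary has then received at most $pR$ queries. Make its function good and all the others bad, and fix the remaining signs arbitrarily. The output, if feasible, has nonnegative value, while the minimum of $f$ with $\bm y$ binary is $-\tau$. Scale the whole construction in advance so that this difference exceeds $\epsilon$.

\paragraph{The three bounds.}
For the third bound, take $\bm y=\x_I$, $\bm w=\x_C$ and $R=\lfloor\log_4(1/(6\delta))\rfloor$. There is nothing to prove unless $m,R\ge1$. The optimal solutions contain a cube of side $4^{-R}/6\ge\delta$, so Assumption~\ref{assum} holds, and the output is not $\epsilon$-optimal.

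For the second bound, suppose $R=\lfloor\log_4U\rfloor\ge1$. Take $q=\ell-1$, $p=1$, $\bm y=(x_1,\dots,x_{\ell-1})$ and $w=x_\ell/4^R$, with $f$ independent of $\x_C$. Since $4^Ru^R$ is an integer, the minimum is attained on a whole fiber of $\cX$. Assumption~\ref{assum} again holds.

For the first bound, take $\bm y=\x_I$ and constant functions $f_{\bm z}$, equal to $-1$ if good and $0$ if bad. Every queried function is declared bad. Fewer than $2^\ell-1$ calls, together with the output, leave one function that can be declared good.\qed

\subsection{Proof of Corollary~\ref{coro:tight}}
The upper bound follows from Theorems~\ref{theo:basic} and~\ref{theo:wide}, since $\chi\le2^\ell$. In Proposition~\ref{prop:lower}, the larger of the first two terms is $\Omega(2^\ell\log(2U))$. If $\delta\le1/24$, the third term is $\Omega(2^\ell m\log(2/\delta))$, and it is not needed if $m=0$. The maximum of the three terms is thus $\Omega(2^\ell\Lambda)$.\qed

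\end{document}
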